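\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\SE}{\operatorname{SE}_3}
\newcommand{\SO}{\operatorname{SO}_3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Minimax Drift of Camera Motion Filtering on $\SE$\\ as a Function of the Depth Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Drift of Camera Motion Filtering}
\institute{}
\maketitle

\begin{abstract}
A camera that estimates its own motion accumulates error. We determine, up to constant factors, the smallest error achievable after $T$ frames as a function of the depths in the image. Measure the depths $d_1,\dots,d_n$ of the points in a frame in units of the distance travelled per frame, and put $M(s)=\sum_k\min(d_k,s)^2$. At noise level $\sigma$, the minimax mean squared error of the orientation has order $\min\{1,\sigma^2\sum_{s\le T}1/M(s)\}$, whether or not depth is measured. We assume known correspondences and depth octaves, independent Gaussian noise with $\sigma^2\log(nT)$ small, locally rigid view geometry, a depth histogram that is constant in time up to fixed factors, and a path that moves steadily away and is longer than a fixed multiple of the largest depth. A recursive filter with memory independent of $T$ attains the bound in the nonlinear perspective model. For geometrically decaying histograms the path may be shorter, and the same law governs monocular scale and relative position. If a fraction of order $d^{-\beta}$ of the points lies beyond depth $d$, then within the visible range the error does not grow for $\beta<1$ and grows polynomially for $\beta>1$. Flat ground is the critical case, with mean squared error of order $\sigma^2\log T/n$.
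\end{abstract}

\section{Introduction}

A vehicle that navigates with a camera composes many small motion estimates, and their errors add up to \emph{drift}. Berger et al.~\cite{B15} proposed to improve these estimates with a minimum energy filter on $\SE$, which receives optical flow and a depth map and carries past information forward. They reported a gain in rotation but none in translation, and named a monocular filter for the depth map as a next goal. Three questions lie behind this work. How much can past information achieve at best? Which property of the scene decides this? What is lost when depth is not measured?

We answer them for the accumulated error, in a model of tracked points with independent Gaussian noise of level $\sigma$. Let $d_1,\dots,d_n$ be the depths of the points in a frame, in units of the distance travelled per frame. The optimal mean squared error of the orientation after $T$ frames has the order
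\begin{equation}\label{eq:law}
\min\Bigl\{1,\ \sigma^2\sum_{s=1}^{T}\frac{1}{\sum_k\min(d_k,s)^2}\Bigr\}.
\end{equation}
The assumptions are given in Sec.~\ref{sec:model}. Correspondences and depth octaves are known, and $\sigma^2\log(nT)$ is small. The camera moves steadily away from its past positions and travels farther than a fixed multiple of the largest depth. The depth histogram is the same in all frames up to fixed factors, and small groups of points determine the local motion. The histogram itself is arbitrary, and the constants do not depend on it or on $T$.

The sum in~\eqref{eq:law} need not grow linearly. Over flat ground it grows logarithmically within the visible range, although the first and the last frame share only a fraction $O(1/T)$ of their points.

\subsubsection{Related work.}
Minimum energy filtering goes back to Mortensen~\cite{Mor} and was extended to Lie groups in~\cite{Sac}. The filter of~\cite{B15} was generalized to higher order kinematics in~\cite{B17} and to unknown depth in~\cite{B16}. These camera filters were evaluated experimentally.

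Error growth has been studied for estimators that compose relative motions. Olson et al.~\cite{Ols} showed that orientation errors cause superlinear position errors, Jiang et al.~\cite{Jia} fitted a statistical model of drift, and Knuth and Barooah~\cite{KB} bounded the bias and variance of dead reckoning. It is well known that distant points act as a compass~\cite{Civ} and that monocular scale drifts~\cite{Str}. For linear relative measurements on a graph, the best linear unbiased variance is an effective resistance~\cite{BH}, and the sum in~\eqref{eq:law} can be read as one. Such linear calculations do not bound the nonlinear error, because many nuisance parameters can cause a bias that averaging does not remove~\cite{NS}. We know of no earlier result that determines the optimal drift as a function of the depth distribution.

Our proofs build on three known ideas. The lower bound uses a slowly varying rotation, as in the Mermin--Wagner argument~\cite{MW}. The filter averages matrix products over random paths, as Abbe et al.~\cite{Abb} do for group synchronization on grids, following~\cite{BPP}. Bias is removed by Stefanski's device of imaginary noise~\cite{Ste}. The threshold $\beta=1$ parallels the recurrence threshold for random walks with heavy tailed steps~\cite{Spi}.

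\subsubsection{Contributions.}
Under the assumptions above we obtain
\begin{itemize}
\item matching minimax bounds~\eqref{eq:law} for the orientation, with or without depth measurements, and for the relative position error with them (Thm.~\ref{thm:main});
\item a recursive filter that attains these bounds in the nonlinear model, with memory independent of $T$;
\item for geometrically decaying histograms, the same law for monocular scale and position, and a proof that distant points do not improve the order of the error in the travelled distance (Thm.~\ref{thm:mono});
\item the drift rates for all power law histograms, with flat ground at the threshold between bounded and polynomially growing error (Cor.~\ref{cor:power}).
\end{itemize}

\subsubsection{Preliminaries.}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|X\|_4=(\EE|X|^4)^{1/4}$. The positive constants $c,C$ may change from line to line. They depend only on the fixed model parameters named below, never on $T$, $\sigma$ or the histogram. The relation $a\asymp b$ means $cb\le a\le Cb$.

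We use the two-point bound~\cite[Ch.~2]{Tsy} in the following form. Suppose two Gaussian models have covariance $\sigma^2I$ and means at distance at most $\sigma$, and a parameter takes values at distance $d$ in them. Then every estimator, randomized or not, has mean squared error at least $d^2/16$ in one of the two. We also use the dual form of Hardy's inequality~\cite[Ch.~IX]{HLP},
\begin{equation}\label{eq:hardy}
\sum_{t\ge0}\Bigl(\sum_{u>t}\delta_u\Bigr)^2\le4\sum_{u\ge1}u^2\delta_u^2\qquad(\delta_u\ge0).
\end{equation}

\section{Measurement Model for Point Tracks}\label{sec:model}

\subsubsection{Sensors.}
A \emph{configuration} consists of poses $(R_t,p_t)\in\SE$, $t=0,\dots,T$, with $(R_0,p_0)=(I,0)$, and of static points $X_k\in\R^3$. It is unknown. For a known finite set of pairs $(k,t)$ we observe
\begin{equation}
y_{kt}=h(z_{kt})+\sigma\xi_{kt},\qquad z_{kt}=R_t^\top(X_k-p_t),
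\end{equation}
with independent standard Gaussian vectors $\xi_{kt}$. We consider two sensors:
\begin{itemize}
\item the \emph{monocular sensor}, $h(z)=(z_1/z_3,\,z_2/z_3)$;
\item the \emph{depth sensor}, $h(z)=(z_1/z_3,\,z_2/z_3,\,\log z_3)$, which adds a depth map with multiplicative noise.
\end{itemize}

\subsubsection{Layers, hops and cells.}
Every observation belongs to one \emph{layer} $j\in\{0,\dots,J\}$, which indicates a depth of order $2^j$. The \emph{histogram} consists of integers $n_0,\dots,n_J\ge0$ with $n_J\ge1$. We put $n=\sum_jn_j$, fix an integer $q\ge3$, and assume $T\ge q$.

A \emph{hop} is a triple $(s,t,j)$ with
\[
0\le s<t\le T,\qquad t-s<2^{j+1},\qquad n_j\ge1,\qquad q2^j\le T.
\]
Let $F(s,j)$ be the $q$ consecutive terms of $s+2^j\mathbb Z$ that end at $s$. If one of them is negative, take the first $q$ nonnegative terms instead. A \emph{cell} of the hop consists of the frames $F(s,j)$, the frame $t$, and $q$ points that are observed in layer $j$ in all these frames.

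The \emph{shape} of a cell is the list of its $q+1$ poses and $q$ points in the coordinates of its first camera. Lengths are divided by $2^j$ for the depth sensor, and by the depth of the first point in the first camera for the monocular sensor. Shapes with positive depths form an analytic manifold. The exact observations of a cell, with $j\log2$ subtracted from logarithmic depths, are an analytic function $\varphi$ of its shape.

A compact set $\Omega$ of shapes is \emph{rigid} if $\varphi$ is injective on $\Omega$ and has injective differential at each point of $\Omega$. For the depth sensor, every compact set of shapes with non-collinear points is rigid.

\subsubsection{Admissible configurations.}
Fix $K\ge2$ and a rigid set $\Omega$. A configuration is \emph{admissible} if the following hold.
\begin{description}
\item[(A1)] $|t-s|/K\le|p_t-p_s|\le K|t-s|$ for all $s,t$.
\item[(A2)] Every frame has at most $Kn_j$ observations in layer $j$. Each of them satisfies $(z_{kt})_3\ge2^j/K$ and $|z_{kt}|\le K2^j$.
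\item[(A3)] Every hop in layer $j$ has $n_j$ designated cells, with disjoint sets of points and with shapes in $\Omega$.
\end{description}
An estimator knows the layers, the designated cells, $\sigma$, $K$ and $\Omega$. To exclude degenerate classes, we assume that some \emph{reference configuration} satisfies (A1)--(A3) with $K/2$ and with a compact set $\Omega_0$ in the interior of $\Omega$. Lemma~\ref{lem:ground} shows that this is possible for every histogram. Constants may depend on $K,q,\Omega_0,\Omega$.

For a function $f$ of the configuration, let
\[
\Risk(f)=\inf_{\hat f}\ \sup_{\text{admissible}}\EE|\hat f-f|^2 .
\]
Our condition on the noise is
\begin{equation}\label{eq:noise}
\sigma^2\log(nT)\le c_0,
\end{equation}
where $c_0>0$ is a sufficiently small constant.

\section{Derivation of the Drift Law}

Define
\begin{equation}
M(s)=\sum_{j=0}^Jn_j\min(2^j,s)^2,\quad D(T)=\sum_{s=1}^T\frac1{M(s)},\quad \Delta=\min\{1,\sigma^2D(T)\}.
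\end{equation}
If $T\ge q2^J$, then (A2) and (A3) give $M(s)\asymp\sum_k\min(d_k,s)^2$ for the depths $d_k$ in any frame, so $\Delta$ has the order~\eqref{eq:law}.

\begin{theorem}\label{thm:main}
Let $T\ge q2^J$ and assume~\eqref{eq:noise}. Then
\begin{align}
\Risk(R_T)&\asymp\Delta&&\text{for both sensors,}\label{eq:rot}\\
\Risk(p_T)&\asymp T^2\Delta&&\text{for the depth sensor.}\label{eq:pos}
\end{align}
The upper bounds are attained by the recursive filter~\eqref{eq:filter}, which stores $O(2^J)$ frames.
\end{theorem}

Call the histogram \emph{decaying} if $1\le n_j\le K_1\rho^{j-i}n_i$ for all $i\le j\le J$, with fixed $K_1$ and $\rho<1$. In statements about such histograms, constants may also depend on $K_1$ and $\rho$. The change of scale and the travelled distance are
\[
\lambda_T=\log\frac{|p_T-p_{T-1}|}{|p_1|},\qquad L_T=\sum_{t=1}^T|p_t-p_{t-1}|.
\]

\begin{theorem}\label{thm:mono}
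Let the histogram be decaying, let $T\ge q$, and assume~\eqref{eq:noise}. Then \eqref{eq:rot} and~\eqref{eq:pos} hold, and
\begin{align*}
&\Risk(\lambda_T)\asymp\Delta,\quad\Risk(p_T/|p_1|)\asymp T^2\Delta&&\text{for the monocular sensor,}\\
&\Risk(L_T)\asymp\sigma^2T/n&&\text{for the depth sensor.}
\end{align*}
\end{theorem}

Both theorems are proved in Sec.~\ref{sec:proof}. The lemmas on which they rest are proved in the appendix.

\subsection{Deformations of Small Energy}

The lower bounds come from bending the path together with the scene.

\begin{lemma}\label{lem:bend}
Let $\delta_1,\dots,\delta_T\ge0$ and $\theta_t=\delta_1+\dots+\delta_t$, with $\theta_T\le c$. Let $O_t$ be the rotation by $\theta_t$ about a fixed axis. The reference configuration can be deformed into an admissible one with
\[
\tilde R_t=O_tR_t,\qquad\tilde p_t-\tilde p_{t-1}=O_t(p_t-p_{t-1}),
\]
such that
\begin{equation}\label{eq:energy}
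\sum_{(k,t)}|h(\tilde z_{kt})-h(z_{kt})|^2\le C\sum_{u=1}^T\delta_u^2M(u).
\end{equation}
For the monocular sensor the same holds with $\tilde R_t=R_t$ and $\tilde p_t-\tilde p_{t-1}=e^{\theta_t}(p_t-p_{t-1})$.
\end{lemma}

\subsection{The Recursive Filter}

\subsubsection{Local estimates.}
The least squares estimate of a cell in general has a bias of order $\sigma^2$, which would dominate after averaging. The next lemma removes it.

\begin{lemma}\label{lem:local}
Let $g$ be a real analytic function near a compact set $\Omega'\subset\Omega$. For each $\sigma>0$ there is a bounded function $\hat g$ such that, for all $\omega\in\Omega'$ and $y=\varphi(\omega)+\sigma\xi$ with standard Gaussian $\xi$,
\[
|\EE\hat g(y)-g(\omega)|\le Ce^{-c/\sigma^2},\qquad\|\hat g(y)-g(\omega)\|_4\le C\sigma .
\]
The constants depend on $g$ and $\Omega'$.
\end{lemma}

We apply the lemma to finitely many functions only. To control dependence, replace each observation $y$ by the $4q$ copies $y+2\sqrt q\,\sigma(\eta_l-\bar\eta)$, where $\eta_1,\dots,\eta_{4q}$ are new independent standard Gaussian vectors with average $\bar\eta$. The copies are jointly Gaussian and uncorrelated. They are therefore independent observations with noise level $2\sqrt q\,\sigma$.

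Divide the copies into an \emph{even} and an \emph{odd} set. Label the $2q$ copies of each set by the integers $a$ with $|a|<q$ and by the word ``end''. Within a set, the hop $(s,t,j)$ reads two \emph{packets} of data, both from layer $j$ only:
\begin{itemize}
\item the start packet $(s,j)$, which holds copy $a$ of each frame $s+a2^j\in F(s,j)$;
\item the end packet $(t,j)$, which holds copy ``end'' of frame $t$.
\end{itemize}
Different packets are disjoint and hence independent.

Suppose that $g$ has the same value on all cells of a hop. Its \emph{hop estimate} is the average of $\hat g$ over the $n_j$ cells. These terms are independent, so
\begin{equation}\label{eq:hop}
|\text{bias}|\le\epsilon:=Ce^{-c/\sigma^2},\qquad\|\text{centred estimate}\|_4\le C\sigma/\sqrt{n_j}.
\end{equation}
By~\eqref{eq:noise} and $M(1)=n$, the bias is negligible in the sense that
\begin{equation}\label{eq:bias}
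T^4\epsilon^2\le C\sigma^2/n\le C\sigma^2D(T).
\end{equation}

Put $U_t=R_t$ for the monocular sensor and $U_t=\bigl(\begin{smallmatrix}R_t&p_t/T\\0&1\end{smallmatrix}\bigr)$ for the depth sensor. The unit of length $T$ only simplifies the analysis and does not affect the filter. We have $|U_t^{\pm1}|\le C$. For a hop $e=(s,t,j)$, let $Y_e$ be the hop estimate of $U_s^{-1}U_t$, formed entry by entry. The translation entries are functions of the shape multiplied by $2^j/T\le1$, so~\eqref{eq:hop} holds for $Y_e$.

\subsubsection{Blocks and weights.}
Let $T\ge q2^J$. Choose successive intervals of frames $B_0=\{0\},B_1,\dots,B_m=\{T\}$ with lengths
\[
1,2,\dots,2^{J-1},\ 2^J,\dots,2^J,\ 2^{J-1},\dots,2,1 .
\]
They are adjacent, except for a gap shorter than $2^J$ after the last block of length $2^J$. If $J=0$, all blocks are single frames. \emph{Link} $i$ leads from $B_{i-1}$ to $B_i$. Let $b_i=\max(|B_{i-1}|,|B_i|)$, and let $H_i$ be the smallest interval containing both blocks. Then $|H_i|\le3b_i$, and intervals $H_i$ with indices of equal parity are disjoint. Moreover,
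\begin{equation}\label{eq:blocks}
\sum_i\frac{b_i}{M(b_i)}\le CD(T).
\end{equation}
Indeed, each value $b<2^J$ occurs at most twice, and $b/M(b)\le2\sum_{b/2<s\le b}1/M(s)$. The remaining links contribute at most $3T/M(2^J)\le3D(T)$.

For $n_j\ge1$ put
\[
v_{ij}=\frac{\sigma^2b_i}{n_j\min(2^j,b_i)^2}.
\]
Link $i$ uses only the layers with $v_{ij}\le1$. With sums over these layers, set
\[
r_i=\Bigl(\sum_j1/v_{ij}\Bigr)^{-1},\qquad a_{ij}=r_i/v_{ij}.
\]
The sum of $1/v_{ij}$ over all layers is $M(b_i)/(\sigma^2b_i)\ge b_i/\sigma^2$. An omitted layer has $2^j<b_i$ and contributes less than $1$. We may assume $\sigma^2\le1/2$, so at most half of the sum is omitted. Thus
\begin{equation}\label{eq:r}
r_i\le\frac{2\sigma^2b_i}{M(b_i)},\qquad r_ib_i\le1,\qquad\sum_ja_{ij}=1,\qquad\sum_ja_{ij}^2v_{ij}=r_i .
\end{equation}

\subsubsection{Recursion.}
A \emph{route} from $s$ to $t>s$ in layer $j$ starts at $s$ and ends at $t$. On the way it visits one independent uniformly random frame from each dyadic interval $[u2^j,(u+1)2^j)$ that lies strictly between $s$ and $t$. Consecutive frames differ by less than $2^{j+1}$, so they form hops. Let $Y^j_{st}$ be the average over routes of the ordered product of the matrices $Y_e$. The filter is
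\begin{equation}\label{eq:filter}
x_0=I,\qquad x_t=\frac1{|B_{i-1}|}\sum_{s\in B_{i-1}}x_s\sum_ja_{ij}Y^j_{st}\qquad(t\in B_i),
\end{equation}
where link $i$ reads the set of copies with the parity of $i$. The output is $x_T$, with its rotation part projected onto $\SO$ and its translation part projected onto the ball of radius $K$. These projections bound the error by a constant and increase it by at most a constant factor.

The blocks up to the last one of length $2^J$ do not depend on $T$, and fewer than $2^{J+1}$ frames follow them. The filter can therefore run online. It keeps only the data and the matrices $x_t$ of the last $O(2^J)$ frames.

\begin{lemma}\label{lem:filter}
Assume $T\ge q2^J$, \eqref{eq:noise} and $\sigma^2D(T)\le1$. Then $\EE|x_T-U_T|^2\le C\sigma^2D(T)$ for every admissible configuration.
\end{lemma}

Monocular scale is propagated along the same blocks, with sums of logarithms in place of matrix products.

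\begin{lemma}\label{lem:scale}
Assume $T\ge q2^J$, \eqref{eq:noise} and a decaying histogram. For the monocular sensor there is an estimator with $\EE|\hat\lambda_T-\lambda_T|^2\le C\sigma^2D(T)$ for every admissible configuration.
\end{lemma}

\subsection{Proof of the Theorems}\label{sec:proof}

\begin{proof}[of Thms.~\ref{thm:main} and~\ref{thm:mono}]
\emph{Lower bounds.} These hold for every histogram and all $T\ge q$. Put $\theta^2=c\Delta$ and $\delta_u=\theta/(D(T)M(u))$. Then $\theta_T=\theta$, and the right side of~\eqref{eq:energy} is $C\theta^2/D(T)\le\sigma^2$ if $c$ is small. The first deformation of Lemma~\ref{lem:bend} changes $R_T$ by at least $\theta/2$. The second changes $\lambda_T$ by $\theta-\delta_1\ge\theta/5$, because $M(2)\le4M(1)$. The two-point bound gives the claims for $R_T$ and $\lambda_T$.

For the position, let $T'=\lceil T/(4K^2)\rceil$. Put $\delta_u=\theta/(D(T')M(u))$ for $u\le T'$ and $\delta_u=0$ otherwise. Since $1/M$ is nonincreasing, $D(T')\ge D(T)T'/T$. The right side of~\eqref{eq:energy} is thus again at most $\sigma^2$ if $c$ is small. Choose the axis orthogonal to $p_T$. Then
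\[
|O_Tp_T-p_T|\ge\frac{\theta T}{2K},\qquad|\tilde p_T-O_Tp_T|\le\theta K(T'-1)\le\frac{\theta T}{4K},\qquad|\tilde p_1|=|p_1| .
\]
This gives both lower bounds for the position.

For $L_T$, dilate the whole reference configuration by $e^\theta$ with $\theta=c\sigma/\sqrt{nT}$. It remains admissible. Each of the at most $Kn(T+1)$ observations changes by $\theta$, and $L_T$ changes by at least $\theta T/K$. Hence $\Risk(L_T)\ge c\sigma^2T/n$.

\emph{Upper bounds.} The quantities $R_T$, $p_T/T$, $\lambda_T$ and $p_T/(T|p_1|)$ are bounded, so for them we may assume $\sigma^2D(T)\le1$. Lemma~\ref{lem:filter} then completes the proof of Thm.~\ref{thm:main}.

Now let the histogram be decaying. If $T<q2^J$, let $J'$ be the largest index with $q2^{J'}\le T$, and discard the layers above $J'$. For $s\le T$ they contribute at most $Cs^2n_{J'}\le Cn_{J'}\min(2^{J'},s)^2$ to $M(s)$, so $D(T)$ changes by a bounded factor. Lemmas~\ref{lem:filter} and~\ref{lem:scale} therefore give~\eqref{eq:rot}, \eqref{eq:pos} and the bound for $\lambda_T$ for all $T\ge q$.

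Decay implies $n_0\ge cn$. The hops $(t-1,t,0)$ give independent estimates of the step lengths for the depth sensor. By~\eqref{eq:hop} and~\eqref{eq:bias}, their sum estimates $L_T$ with mean squared error at most $C\sigma^2T/n$.

Finally, write
\[
\frac{p_T}{|p_1|}=\sum_{t=1}^Te^{\lambda_t}R_{t-1}u_t,\qquad u_t=\frac{R_{t-1}^\top(p_t-p_{t-1})}{|p_t-p_{t-1}|}.
\]
From monocular data, each of $u_t$, $R_t$ and $\lambda_t$ can be estimated with mean squared error at most $C\sigma^2D(T)$. For $u_t$, use the hop $(t-1,t,0)$. For $R_t$ and $\lambda_t$ with $t\ge q$, apply the upper bounds just proved to the frames $0,\dots,t$. For $t<q$, the cells of the hop $(0,1,0)$ contain all frames needed. Project each estimate onto a fixed ball containing all possible true values and insert it into the sum. Minkowski's inequality gives mean squared error at most $CT^2\sigma^2D(T)$. \qed
\end{proof}

The function $D$ also describes the value function of the minimum energy problem, whose inverse Hessian is the gain in Mortensen's filter. Take the exact observations of the reference configuration as data. Let $\mathcal V_T(R)$ be the infimum of $\sum|y_{kt}-h(\tilde z_{kt})|^2$ over admissible configurations with $\tilde R_T=R$.

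\begin{corollary}
If $T\ge q2^J$, then $\mathcal V_T(R)\asymp|R-R_T|^2/D(T)$ for all $R\in\SO$ sufficiently close to $R_T$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:bend} with $\delta_u$ proportional to $1/M(u)$. It shows that $\mathcal V_T(R)<c_0/\log(nT)$ near $R_T$. For any $\sigma^2$ strictly between these two numbers, the two-point bound and~\eqref{eq:rot} give $|R-R_T|^2\le C\sigma^2D(T)$. Let $\sigma^2$ decrease to $\mathcal V_T(R)$. \qed
\end{proof}

\section{Examples}

\subsubsection{Flat ground.}
Distant ground points are almost coplanar with the camera centres, which is a degenerate case for two views. Cells with more views remain rigid.

\begin{lemma}\label{lem:ground}
Let $q=6$, and let the camera move along its optical axis at unit speed, at a fixed height above a plane. For each sensor there are $K,\Omega_0,\Omega$ with the following property. For every histogram and every $T$, one can choose points on the plane, their observations and their cells so as to obtain a reference configuration.
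\end{lemma}

The depth of a ground pixel is inversely proportional to its distance from the horizon. Uniform sampling of the pixels below the horizon therefore corresponds to $n_j\asymp n2^{-j}$.

\subsubsection{Power laws.}
This histogram is the critical member of a family.

\begin{corollary}\label{cor:power}
Let $n_j\asymp n2^{-\beta j}$ for $0\le j\le J$, with fixed $\beta>0$. Assume \eqref{eq:noise} and $q\le T\le2^J$. Then Thm.~\ref{thm:mono} holds with
\[
D(T)\asymp\frac1n\times\begin{cases}
1,&\beta<1,\\
\log T,&\beta=1\quad\text{(flat ground)},\\
T^{\beta-1},&1<\beta<2,\\
T/\log T,&\beta=2,\\
T,&\beta>2.
\end{cases}
\]
\end{corollary}

\begin{proof}
For $s\le2^J$, the function $M(s)/n$ has order $s^{2-\beta}$ if $\beta<2$, order $\log(2s)$ if $\beta=2$, and order $1$ if $\beta>2$. Sum the reciprocals. \qed
\end{proof}

Beyond the visible range, $D(T)=D(2^J)+(T-2^J)/M(2^J)$. For $\beta<1$ the mean squared orientation error thus stays of order $\sigma^2/n$ until $T$ reaches order $2^{(2-\beta)J}$, as long as~\eqref{eq:noise} holds. For large $J$ this is long after all points of the first frame have left the view.

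\subsubsection{Optical flow alone.}
The data in~\cite{B15} relate consecutive frames only. Suppose that $n$ points are known exactly in the coordinates of camera $t-1$, and that their images in frame $t$ lie in a bounded field of view and carry independent Gaussian noise. No identification of points between different frame pairs is available.

Rotate camera $t$ by the angle $t\theta/T$ about a fixed direction, and keep the next step and the next points fixed in its coordinates. Each observation changes by $O(\theta/T)$. By the two-point bound, the mean squared orientation error is at least $c\min\{1,\sigma^2T/n\}$ for every depth map. This deformation turns a uniform straight motion into another constant motion, so even an exact constant motion prior does not avoid the bound. With point tracks, Thm.~\ref{thm:main} replaces the slope $\sigma^2/n$ by the eventual slope $\sigma^2/M(2^J)$. The gain has the order of the mean squared depth.

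\section{Conclusion}

Under (A1)--(A3) and small Gaussian noise, the truncated second moment $M$ of the depths determines the optimal orientation drift up to constants, and a recursive filter attains it. For decaying histograms, a monocular camera achieves the same order for orientation and position as a camera with a depth map, up to the global scale. In that case distant points can reduce orientation drift greatly, but they leave the order of the error in the travelled distance unchanged.

We have not optimized constants or tested the filter on data. Outliers, tracking errors that are correlated in time, and monocular scale for general histograms remain open.

\appendix
\section{Proofs of Lemmas~\ref{lem:bend}--\ref{lem:ground}}

\begin{proof}[of Lem.~\ref{lem:bend}]
Let $Q_u$ be the rotation of $\R^3$ by $\delta_u$ about the line through $p_{u-1}$ in the direction of the given axis. For the second deformation, let $Q_u$ be the dilation by $e^{\delta_u}$ with centre $p_{u-1}$. Put $G_t=Q_1\circ\dots\circ Q_t$, and move camera $t$ by $G_t$. Since $Q_t$ fixes $p_{t-1}$, the orientations and steps change as stated.

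For a point $k$, let $j_k$ be the lowest layer in which it is observed, say in frame $t_k$. Put $\tau_k=\min(T,t_k+2^{j_k})$ and $\tilde X_k=G_{\tau_k}X_k$. Then
\[
\tilde z_{kt}=\mu_tR_t^\top\bigl(G_t^{-1}G_{\tau_k}X_k-p_t\bigr).
\]
Here $\mu_t=1$ for rotations. For dilations $\mu_t=e^{\theta_t}$, and the monocular sensor does not see this factor. The map $G_t^{-1}G_{\tau_k}$ is a composition of the maps $Q_u^{\pm1}$ with $\min(t,\tau_k)<u\le\max(t,\tau_k)$. All partial compositions have Lipschitz constant at most $e^{\theta_T}$. Hence, with the sum over these $u$,
\[
|G_t^{-1}G_{\tau_k}X_k-X_k|\le C\sum_u\delta_u|X_k-p_{u-1}| .
\]

Let $(k,t)$ lie in layer $j$. By (A2) we have $|p_t-p_{t_k}|\le2K2^j$. By (A1) it follows that $|t-\tau_k|\le A2^j$ with $A=2K^2+1$. Thus $|X_k-p_{u-1}|\le C2^j$ in the sum. If $u>\tau_k$, then $u>t_k+2^{j_k}$, and also $|X_k-p_{u-1}|\le2Ku$. The displacement is therefore at most $C2^j(f_{jt}+g_{jt})$, where
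\[
f_{jt}=\sum_{|u-t|\le A2^j}\delta_u\min(1,u/2^j),\qquad g_{jt}=\sum_{t<u\le2^j}\delta_u .
\]
Both terms are at most $\theta_T$, which is small. The derivative of $h$ is $O(2^{-j})$ within distance $c2^j$ of $z_{kt}$. Hence $|h(\tilde z_{kt})-h(z_{kt})|\le C(f_{jt}+g_{jt})$. Young's convolution inequality for $f$ and inequality~\eqref{eq:hardy} for $g$ give
\[
\sum_t(f_{jt}+g_{jt})^2\le C\sum_u\delta_u^2\min(2^j,u)^2 .
\]
Multiply by $Kn_j$ and sum over $j$ to obtain~\eqref{eq:energy}.

Every step and every orientation changes by $O(\theta_T)$, and every $z_{kt}$ in layer $j$ changes by $O(\theta_T2^j)$. A cell spans $O(2^j)$ frames, so its shape changes by $O(\theta_T)$. The margins of the reference configuration now give (A1)--(A3). \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:local}]
An immersion that is injective on a compact set embeds a neighbourhood of that set. Thus $\varphi$ maps a neighbourhood of $\Omega'$ onto an analytic submanifold. The nearest point projection $\pi$ onto it is analytic near $\Gamma=\varphi(\Omega')$. The least squares estimate $f=g\circ\varphi^{-1}\circ\pi$ therefore extends to a bounded holomorphic function on the open complex $r$-neighbourhood of $\Gamma$, for some $r>0$. Put $f=0$ outside this neighbourhood, and define
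\[
\hat g(y)=\operatorname{Re}\EE_\eta f(y+\mathrm i\sigma\eta),
\]
where $\eta$ is a standard Gaussian vector.

The law of $\zeta=\xi+\mathrm i\eta$ is invariant under multiplication by complex numbers of modulus one. By the mean value property, the conditional expectation of $f(\varphi(\omega)+\sigma\zeta)$ given $\sigma|\zeta|<r$ equals $g(\omega)$. The complementary event has probability at most $Ce^{-c/\sigma^2}$, which proves the first claim. Moreover,
\[
|f(\varphi(\omega)+\sigma\zeta)-g(\omega)|\le2\sup|f|\,\sigma|\zeta|/r .
\]
This follows from the Schwarz lemma if $\sigma|\zeta|<r$ and is trivial otherwise. Jensen's inequality gives the second claim. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:filter}]
\emph{Random paths.} Choose uniform frames $t_i\in B_i$ and layers $j_i$ with probabilities $a_{ij}$, all independently. Join $t_{i-1}$ to $t_i$ by a random route in layer $j_i$. This gives an increasing path $\gamma$ of at most $T$ hops from $0$ to $T$, and $x_T=\EE_\gamma\prod_{e\in\gamma}Y_e$.

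For $e=(s,t,j)$, write $U_sY_eU_t^{-1}=I+\Lambda_e+W_e$ with $\Lambda_e$ deterministic and $\EE W_e=0$. By~\eqref{eq:hop}, $|\Lambda_e|\le C\epsilon$ and $\|W_e\|_4\le w_j:=C\sigma/\sqrt{n_j}$. We may assume $\kappa_j:=8w_j^2\le1$. Put
\[
P_\gamma=\prod_{e\in\gamma}(I+\Lambda_e+W_e)-\prod_{e\in\gamma}(I+\Lambda_e).
\]
The conjugations telescope, so $|x_TU_T^{-1}-I|\le|\EE_\gamma P_\gamma|+CT\epsilon$. The last term is covered by~\eqref{eq:bias}. With an independent second path $\gamma'$,
\[
\EE|\EE_\gamma P_\gamma|^2\le\EE_{\gamma,\gamma'}\,\EE\tr(P_\gamma P_{\gamma'}^\top).
\]

\emph{Two fixed paths.} Hops of the same path share no packet. Join a hop of $\gamma$ to a hop of $\gamma'$ if they share one. Such hops lie in the same layer. They also lie in the same link, because links of equal parity have disjoint intervals $H_i$.

The components of this graph have at most three hops. To see this, let a hop from $s$ to $t$ have two distinct neighbours. One starts at $s$ and the other ends at $t$. Their remaining endpoints lie strictly between $s$ and $t$, where the first path visits no frame. So they have no further neighbours.

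Expand $\tr(P_\gamma P_{\gamma'}^\top)$ according to the nonempty sets of hops at which the factor $W_e$ is selected. Different components are independent. A term therefore has mean zero if some component contains exactly one selected hop. By H\"older's inequality, the mean of any other term is at most $4(1+C\epsilon)^{2T}\le C$ times the product of the $w_j$ over the selected hops. When we sum these bounds, each component with at least two hops contributes a factor of at most $1+3w_j^2+w_j^3\le\exp(4w_j^2)$.

Let $N_i$ be the number of frames common to the two routes in link $i$ if $j_i=j_i'$, and let $N_i=0$ otherwise. Each common frame accounts for at most two shared packets. Hence
\begin{equation}\label{eq:pair}
\EE\tr(P_\gamma P_{\gamma'}^\top)\le C\Bigl(\exp\Bigl(\sum_i\kappa_{j_i}N_i\Bigr)-1\Bigr).
\end{equation}

\emph{Counting common frames.} Condition on all $t_i,t_i'$, and let $\chi_i$ be the indicator of $t_i=t_i'$. The links are then independent. Suppose that both paths choose layer $j$ in link $i$.

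There are at most $3b_i2^{-j}$ dyadic intervals from which at least one of the two routes draws a frame. In such an interval one route has exactly one uniform frame, and the other has at most two frames. The interval thus contains at most one common frame, and contains one with probability at most $2^{1-j}$, independently of the other intervals. Any further common frame is an endpoint of both routes and is counted by $\chi_{i-1}+\chi_i$. The conditional mean of $e^{\kappa_jN_i}$ is therefore at most
\[
\exp\bigl(C\kappa_jb_i4^{-j}+\kappa_j(\chi_{i-1}+\chi_i)\bigr)\le1+Cv_{ij}(1+b_i\chi_{i-1}+b_i\chi_i).
\]
Here we used $\kappa_jb_i4^{-j}\le Cv_{ij}\le C$ and $\kappa_j\le\min(1,Cb_iv_{ij})$.

Both paths choose layer $j$ with probability $a_{ij}^2$. By~\eqref{eq:r}, link $i$ contributes a factor of at most $\exp(Cr_i(1+b_i\chi_{i-1}+b_i\chi_i))$. The $\chi_i$ are independent with mean $1/|B_i|$. Put $r_0=r_{m+1}=0$. Since $r_ib_i\le1$, and since the links adjacent to $B_i$ have size at most $2|B_i|$,
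\[
\EE\exp\bigl(C(r_ib_i+r_{i+1}b_{i+1})\chi_i\bigr)\le\exp\bigl(C(r_i+r_{i+1})\bigr).
\]
The mean of the exponential in~\eqref{eq:pair} is thus at most $\exp(C\sum_ir_i)$. By~\eqref{eq:blocks} and~\eqref{eq:r}, $\sum_ir_i\le C\sigma^2D(T)\le C$. The claim follows. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:scale}]
Put $\ell_j(s)=\log|p_{s+2^j}-p_s|$, so that $\lambda_T=\ell_0(T-1)-\ell_0(0)$. If $s+2^{j+1}\le T$, the cells of the hop $(s+2^j,s+2^{j+1},j)$ contain the frames $s$, $s+2^j$ and $s+2^{j+1}$. The quantities
\[
\alpha_j(s)=\ell_{j+1}(s)-\ell_j(s),\qquad\nu_j(s)=\ell_j(s+2^j)-\ell_j(s)
\]
are functions of their shapes. By (A1) and (A2), the normalized baselines are bounded away from zero, so Lemma~\ref{lem:local} applies on a compact subset of $\Omega$. The hop estimates satisfy~\eqref{eq:hop} and are independent for different pairs $(s,j)$.

Use the blocks for the interval $\{0,\dots,T-1\}$. Let $\psi_i$ be the uniform distribution on $B_i$ minus that on $B_{i-1}$. Then $\lambda_T=\sum_i\langle\psi_i,\ell_0\rangle$, where the brackets denote summation over $s$.

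Fix $i$, and define $j^*$ by $2^{j^*}=\max(1,b_i/4)$. For $j\le j^*$, both block lengths are multiples of $2^j$, so $\psi_i$ sums to zero on every residue class modulo $2^j$. Put $\Psi_j(s)=-\sum_{u\ge0}\psi_i(s-u2^j)$. Then $|\Psi_j|\le2^{-j}$, and $\Psi_j(s)=0$ unless $s$ and $s+2^j$ lie in $H_i$. Summation by parts gives
\begin{equation}\label{eq:parts}
\langle\psi_i,\ell_0\rangle=\langle\Psi_j,\nu_j\rangle-\sum_{l<j}\langle\psi_i,\alpha_l\rangle .
\end{equation}
All terms involve only frames up to $T$. For $j\ge1$ this follows from $\max H_i\le T-|B_i|\le T-2^{j+1}$, and for $j=0$ from the support of $\Psi_0$.

Let $M^*=\sum_{j\le j^*}n_j4^j$. By decay and $b_i\le4\cdot2^{j^*}$, we have $M^*\ge cM(b_i)$. Keep the layers $j\le j^*$ with $n_j\ge M^*/(4b_i^2)$. The others contribute at most $M^*/3$ to $M^*$. Average~\eqref{eq:parts} over the kept layers with weights $a_j$ proportional to $n_j4^j$, and insert the hop estimates. The part containing the $\nu_j$ has variance at most
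\[
C\sum_ja_j^2\,\frac{\sigma^2b_i}{n_j4^j}\le\frac{C\sigma^2b_i}{M^*}.
\]
Let $\bar\jmath$ be the highest kept layer. By decay, the part containing the $\alpha_l$ has variance at most
\[
\frac{C\sigma^2}{b_i}\sum_{l<\bar\jmath}\frac1{n_l}\le\frac{C\sigma^2}{b_in_{\bar\jmath}}\le\frac{C\sigma^2b_i}{M^*}.
\]

Link $i$ uses only pairs $(s,j)$ with $s\in H_i$, so links of equal parity are independent. By~\eqref{eq:blocks}, the sum over all links has variance at most $C\sigma^2D(T)$. The absolute values of all coefficients add up to at most $CT^2$, so the bias is covered by~\eqref{eq:bias}. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:ground}]
Let $R_t=I$ and $p_t=te_3$, and let the plane be $X_2=\eta_0$ with $\eta_0>0$. Fix six pairs $(x_k,z_k)$ that lie on no conic, with $x_k\ne0$ and $z_k\ge10$. For each layer $j$ and each integer $m$ with $0\le m2^j\le T$, place $n_j$ groups of points
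\[
\bigl(2^jx_k,\ \eta_0,\ 2^j(z_k+m+u)\bigr),\qquad k=1,\dots,6,
\]
with distinct values $u\in[0,1]$. Observe them in layer $j$ in the frames $m2^j\le t\le(m+8)2^j$. Assign these groups to every hop in layer $j$ whose first cell frame lies in $[m2^j,(m+1)2^j)$. Then (A1) and (A2) hold with a fixed constant.

After division by $2^j$, every cell has cameras at $se_3$ for $s=0,\dots,5$ and for one further $s\in[0,7]$. Its points are $(x_k,\eta,z_k+u)$ with $\eta\in[0,\eta_0]$ and $u\in[-1,1]$. Let $\Omega_0$ be the compact set of all these shapes. The images of the first point determine $u$, $\eta$ and $s$, so $\varphi$ is injective on $\Omega_0$. It remains to show that its differential is injective there, since a small compact neighbourhood $\Omega$ of $\Omega_0$ is then rigid.

Consider an infinitesimal deformation that fixes the first camera and all images. Let the camera at $se_3$ move with the velocity field $X\mapsto\omega\times X+w$, and let a point $X$ have velocity $V$. Then $V-\omega\times X-w$ is parallel to $X-se_3$, and $V$ is parallel to $X$. Taking scalar products with $e_3\times X$ gives
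\[
\omega_3(X_1^2+\eta^2)-\omega_1X_1X_3-\eta\omega_2X_3+w_2X_1-\eta w_1=0
\]
at all six points. They lie on no conic, so $\omega_1=\omega_3=w_2=0$. Thus every camera moves parallel to the plane and turns about its normal.

Put $Z=X_3+\mathrm iX_1$, and let $\dot Z$ be its velocity. Let the camera at $s$ have velocity $a+\mathrm ib$ and turning rate $\vartheta$ in this complex plane. The first image coordinate is stationary if and only if $\operatorname{Im}[(\dot Z-a-\mathrm ib)/(Z-s)]=\vartheta$, that is,
\[
\operatorname{Im}[\dot Z(\bar Z-s)]=\vartheta|Z|^2+(b-2s\vartheta)X_3-aX_1+(s^2\vartheta-sb).
\]
The left side is affine in $s$. The functions $|Z|^2,X_3,X_1,1$ are linearly independent on the six points. Hence the four coefficients on the right are affine functions of the camera position $s$, and they vanish at $s=0$. We obtain $\vartheta=k_1s$, $b=2k_1s^2+k_2s$ and $a=k_3s$. The last coefficient is $-k_1s^3-k_2s^2$. It is linear on $s=0,\dots,5$, which forces $k_1=k_2=0$.

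The cameras therefore move by a dilation. The points lie off the line of the cameras, so by triangulation they move by the same dilation. This dilation is zero, by the normalization of monocular shapes or by the depth measurement. \qed
\end{proof}

\end{document}
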